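\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{openproblem}{Open Problem}
\newcommand{\Lang}[1]{\text{\normalfont\textsc{#1}}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\def\phi{\varphi}

\title{Instance-Wise Structural Bounds for MaxSAT:\\
Exact LPs and SDPs for Quadratic Objectives\\ Grow with the Number of Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A \Lang{max2sat} or \Lang{qubo} objective is usually minimized subject
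  to hard constraints. We ask which constraints allow a small linear or
  semidefinite program that is exact for every quadratic objective, and
  show that only their number of solutions matters. For \emph{every}
  nonempty $X\subseteq\{0,1\}^n$, such a linear program needs
  $|X|/n^{O(1)}$ inequalities, and such a semidefinite program needs size
  $\Omega(|X|^{1/9}/n^6)$. Since size $|X|$ always suffices, both kinds of
  programs are polynomially equivalent to listing the solutions.

  As a consequence, for every satisfiable formula and every primal tree
  decomposition, we determine up to a polynomial factor the smallest exact
  linear program for the quadratic objectives that respect the
  decomposition. We also answer a question of Bannach, Grover, and Hecher
  for polynomial-size reductions from \Lang{maxsat} to \Lang{qubo} whose
  coefficients are affine in the clause weights: in the worst case,
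  incidence treewidth $k$ must become treewidth $(\log_23-o(1))k$, and this
  factor is attained. All bounds are unconditional. They concern the size
  of formulations, not running time.
\end{abstract}

\section{Introduction}

In the \emph{maximum satisfiability} problem (\Lang{maxsat}), hard clauses
say which assignments are allowed and weighted soft clauses put a price on
them. For example,
\[
  (x_1\vee x_2\vee x_3)^\infty\wedge(\neg x_1\vee\neg x_2)^4
  \wedge(\neg x_2\vee\neg x_3)^7\wedge(\neg x_3)^2
\]
asks for the minimum of $4x_1x_2+7x_2x_3+2x_3$ over the seven models of the
hard clause. Quantum annealers and other Ising machines accept only the
version without hard clauses, called \emph{quadratic unconstrained binary
optimization} (\Lang{qubo}). The constraints must therefore be compiled
into the objective, preferably so that the result has small treewidth.

Bannach, Grover, and Hecher~\cite{BGH} give such compilations and complement
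them with lower bounds under the (strong) exponential time hypothesis. That
hypothesis has since been refuted for bounded clause width
(see~\cite{ETHdead}), although versions stated directly for treewidth remain
open~\cite{Lampis}. Bounds of this kind also describe only the worst case.
They do not say whether \emph{the constraints at hand} have some structure
that a clever compilation could exploit.

Both issues can be addressed with extended formulations, because a
\Lang{qubo} of treewidth $k$ with $S$ spins is solved by a linear program
with $S\,2^{k+1}$ inequalities. For $X\subseteq\{0,1\}^n$ let
\[
  P(X)=\conv\big\{\big((x_i)_{i},(x_ix_j)_{i<j}\big)\mid x\in X\big\}.
\]
Quadratic optimization over $X$ is linear optimization over $P(X)$. The
\emph{extension complexity} $\xc(P)$ is the least $s\ge1$ such that $P$ is
an affine image of a polyhedron given by $s$ inequalities and any number of
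equations and variables. Likewise, $\sxc(P)$ is the least $s\ge 1$ such that
$P$ is an affine image of an affine slice of the cone of positive
semidefinite $s\times s$ matrices.

For linear objectives, structure helps enormously. The $n!$ permutation
matrices, for instance, are the vertices of a polytope with $n^2$
inequalities. We prove that for quadratic objectives no set $X$ enjoys a
superpolynomial saving.

\subsection{Contribution I: Formulation Size and the Number of Models}

\begin{theorem}[Main Theorem]\label{thm:main}
  There is a constant $c$ such that for all $n\ge2$ and all nonempty
  $X\subseteq\{0,1\}^n$:
  \begin{enumerate}
  \item $|X|/n^{c}\le\xc(P(X))\le|X|$;
  \item $|X|^{1/9}/(c\,n^{6})\le\sxc(P(X))\le|X|$.
  \end{enumerate}
\end{theorem}

Nothing is assumed about $X$. It need not be dense, symmetric, a product,
or efficiently describable. Since the loss in $n$ is only polynomial, the
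theorem is informative for small sets too, and it classifies the families
with formulations of polynomial size.

\begin{corollary}[Classification]\label{cor:class}
  For nonempty sets $X_n\subseteq\{0,1\}^n$, the following are equivalent:
  $\sxc(P(X_n))\le n^{O(1)}$; $\xc(P(X_n))\le n^{O(1)}$; and
  $|X_n|\le n^{O(1)}$.
\end{corollary}

For a concrete problem, it remains only to count its solutions.

\begin{corollary}[Examples]\label{cor:examples}
  The quadratic assignment polytope of order $n$ has extension complexity
  $n!/n^{O(1)}$, and the quadratic spanning tree polytope of $K_n$ has
  extension complexity $n^{n-O(1)}$. Both have semidefinite extension
  complexity $2^{\Theta(n\log n)}$. For $X=\{0,1\}^n$, the extension
  complexity is $2^n/n^{O(1)}$.
\end{corollary}

\subsection{Contribution II: Dynamic Programming and Reductions to QUBO}

Let $\phi$ be a \Lang{cnf} with model set $X$, and let $(T,\chi)$ be a tree
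decomposition of its primal graph. The \emph{table} $X_t$ of a node $t$ is
the set of restrictions of models to the bag $\chi(t)$. Define $P(X,T)$ like
$P(X)$, but keep only the products $x_ix_j$ of variables that share a bag.
This polytope captures the quadratic objectives that respect the
decomposition. For these objectives, the linear program that mirrors dynamic
programming is optimal on every instance, up to a polynomial factor.

\begin{theorem}\label{thm:dp}
  Let $\phi$ be a satisfiable \Lang{cnf} with $n\ge2$ variables, let
  $(T,\chi)$ be any tree decomposition of its primal graph, and let
  $D=\max_t|X_t|$. With $c$ as in Theorem~\ref{thm:main},
  \[
    D/n^c\le\xc(P(X,T))\le nD
    \qquad\text{and}\qquad
    \sxc(P(X,T))\ge D^{1/9}/(c\,n^6).
  \]
\end{theorem}

Next, fix a formula $\phi$ with satisfiable hard clauses and let the weights
$\omega$ of its soft clauses vary. A \emph{weight-linear reduction} for
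$\phi$ is a family of quadratic polynomials $H_\omega$ in a common set of
binary spins such that
\begin{itemize}
\item every coefficient of $H_\omega$, including the constant term, is an
  affine function of $\omega$, and
\item $\min H_\omega=\cost(\phi,\omega)$ for all positive integer vectors
  $\omega$.
\end{itemize}
Its treewidth is that of the graph of pairs whose coefficient is not
identically zero. The spins need not include the variables of $\phi$, and
the family need not be efficiently computable. Chains of gadget replacements
with top weights, as used in~\cite{BGH}, have this form.

\begin{theorem}\label{thm:red}\leavevmode
  \begin{enumerate}
  \item Let the hard clauses of $\phi$ have $n\ge2$ variables and $N\ge1$
    models, and let every clause on two variables occur as a soft clause.
    Every weight-linear reduction for $\phi$ with $S$ spins has treewidth at
    least $\log_2N-\log_2S-O(\log n)$.
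  \item For each $k\ge2$ there is a formula with $O(k^2)$ clauses of length
    at most three and incidence treewidth at most $k$ for which every
    weight-linear reduction with $S$ spins has treewidth at least
    $k\log_23-\log_2S-O(\log k)$.
  \item Given a formula with satisfiable hard clauses and a tree
    decomposition of its incidence graph of width $k\ge 2$, one can compute
    in polynomial time a weight-linear reduction of treewidth at most
    $k\log_23+O(k/\log k)$.
  \end{enumerate}
\end{theorem}

Open Problem~1 of~\cite{BGH} asks whether the width $3k$ of the reduction to
\Lang{max2sat} given there can be improved to $k+O(1)$. A \Lang{max2sat}
instance is a \Lang{qubo} with the same primal graph once its hard clauses
receive a top weight, and this graph is a minor of its incidence graph.
Item~2 thus gives a negative answer for weight-linear reductions. We do not
settle the question for arbitrary polynomial-time reductions.

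\subsection{Related Work}

Yannakakis~\cite{Yan} related extension complexity to nonnegative
factorizations; the semidefinite analogue is from~\cite{FMPTW,GPT}. For the
full cube $X=\{0,1\}^n$, Fiorini et al.~\cite{FMPTW} proved
$\xc(P(X))\ge2^{\Omega(n)}$, and Kaibel and Weltge~\cite{KW} obtained
$1.5^n$. Lee, Raghavendra, and Steurer~\cite{LRS} proved
$\sxc(P(X))\ge2^{n^{\Omega(1)}}$. Recent preprints~\cite{KL,BI} give truly
exponential semidefinite lower bounds, even for approximation, so we do not
claim exponential growth on the cube as new.

A bound for the cube transfers to an arbitrary $X$ through a shattered set
of coordinates~\cite{Sauer}. In general this loses a factor $\log n$ in the
exponent, and so it does not yield Corollary~\ref{cor:class}. The question
of which large solution sets can be searched efficiently for a quadratic
objective was studied by De\u{\i}neko and Woeginger~\cite{DW} for the
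assignment problem.

Linear programs of size exponential in the treewidth are well
known~\cite{BM,KK}. Faenza, Mu\~noz, and Pokutta~\cite{FMP} show that some
sets require such a dependence, and Aboulker et al.~\cite{AFHMS} prove it
for correlation polytopes of minor-closed graph classes. That incidence and
primal treewidth of encodings agree up to constant factors was shown
in~\cite{LMM,MW}. Our base $3$ is not a bound on running time: models can be
counted with base $2$ in the incidence treewidth~\cite{SS}, and min-sum
subset convolution can be computed with a base slightly below
$3$~\cite{Stoian}.

Several ingredients are borrowed. The valid inequalities we use are
classical; see~\cite{BH}. Lemmas~\ref{lem:one} and~\ref{lem:tensor} adapt
additive energy bounds on discrete cubes~\cite{KT,DGIM}, with tensorization
as in~\cite{Bonami}. Splitting factors into level sets is the usual
hyperplane separation argument~\cite{Roth}. The second-moment estimate in
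Section~\ref{sec:sdp} resembles leftover hashing against quantum side
information~\cite{RK}. The step that drives both lower bounds is to take two
nearby objectives and interpolate between the hyperplanes on which they
vanish.

\subsection{Structure of this Article}

Section~\ref{sec:prelim} collects background. Sections~\ref{sec:lp}
and~\ref{sec:sdp} prove the two items of Theorem~\ref{thm:main} and can be
read independently. Section~\ref{sec:dp} derives Theorem~\ref{thm:dp}, and
Section~\ref{sec:red} proves Theorem~\ref{thm:red}.

\section{Preliminaries}\label{sec:prelim}

We write $[M]=\{1,\dots,M\}$ and $e(\theta)=\exp(2\pi i\theta)$. The
distance from $\theta\in\R$ to the nearest integer is $\|\theta\|$, and the
Frobenius norm of a matrix $A$ is $\|A\|_F$.

\subsection{Formulas, Decompositions, and Factorizations}

A \emph{model} of a weighted formula is an assignment that satisfies its
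hard clauses. We let $\cost(\phi,\omega)$ be the least total weight of soft
clauses falsified by a model. The \emph{primal graph} joins variables that
share a clause. The \emph{incidence graph} joins each clause to its
variables. A \emph{tree decomposition} $(T,\chi)$ assigns a bag $\chi(t)$ of
vertices to each node of a tree, so that each edge lies in a bag and the
bags containing any vertex form a nonempty subtree. Its width is the largest
bag size minus one.

We use the factorization theorems in the following form.

\begin{fact}[\cite{Yan,FMPTW,GPT}]\label{fact:factor}
  Let $(p_x)$ be points of a polyhedron $P$, and let $(q_j)$ be affine
  functions that are nonnegative on $P$.
  \begin{enumerate}
  \item There are nonnegative vectors $a_x,b_j$ of length $\xc(P)+1$ with
    $q_j(p_x)=a_x\cdot b_j$.
  \item If $P$ is a polytope, there are positive semidefinite matrices
    $A_x,B_j$ of order $\sxc(P)+1$ with $q_j(p_x)=\tr(A_xB_j)$.
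  \end{enumerate}
\end{fact}

\subsection{Interpolation Kernels}

A \emph{kernel} is a finitely supported function $K\colon\Z\to\R$. With
$\hat K(\theta)=\sum_hK(h)e(-\theta h)$ we have
$K(h)=\int_{-1/2}^{1/2}\hat K(\theta)e(\theta h)\,d\theta$. We write
$\delta_z$ for the indicator function of $\{z\}$. Summing a geometric series
shows that, for $u$ uniform in $[M]$,
\begin{equation}\label{eq:geo}
  |\E e(\theta u)|\le\frac1{2M\|\theta\|}.
\end{equation}

\begin{lemma}\label{lem:kernel}
  Let $z_0,z_1,z_2,z_3$ be distinct integers with $|z_i-z_0|\le Z$, and put
  \[
    K=\delta_{z_0}-\sum_{i=1}^3\lambda_i\delta_{z_i},
    \qquad\text{where}\quad
    \lambda_i=\prod_{j\in\{1,2,3\}\setminus\{i\}}\frac{z_0-z_j}{z_i-z_j}.
  \]
  Then $|\hat K(\theta)|\le4Z^2$ and $|\hat K(\theta)|\le42Z^3\|\theta\|^3$.
\end{lemma}
\begin{proof}
  The first bound follows from $|\lambda_i|\le Z^2$. For the second, take
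  $|\theta|\le1/2$ and $f(z)=e(-\theta z)$. Then $\hat K(\theta)$ is the
  error at $z_0$ of the quadratic interpolant of $f$ at $z_1,z_2,z_3$. This
  error is the divided difference $f[z_0,\dots,z_3]$ times
  $\prod_{i=1}^3(z_0-z_i)$. By the Hermite--Genocchi formula, the divided
  difference has modulus at most $\sup|f'''|/6=(2\pi|\theta|)^3/6$.
\end{proof}

\section{From Linear Programs to Model Counts}\label{sec:lp}

We work over the alphabet $\Lambda=\{-1,0,1\}$, since Section~\ref{sec:red}
needs the third letter. The aim of this section is the following bound.

\begin{theorem}\label{thm:nonneg}
  There is a constant $c'$ with the following property. Let $n\ge2$, let
  $X\subseteq\Lambda^n$, and suppose that
  \[
    (w\cdot x-\tau)^2=\sum_{j=1}^ra_j(x)\,b_j(w,\tau)
    \qquad\text{for all }x\in X,\ w\in\Z^n,\ \tau\in\Z,
  \]
  with nonnegative functions $a_j$ and $b_j$. Then $r\ge|X|/n^{c'}$.
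\end{theorem}

If $b_j(w,\tau)>0$, the support of $a_j$ must avoid the hyperplane
$w\cdot x=\tau$. Yet together these supports must cover the hyperplanes next
to it. We show that a set $R$ can avoid a random hyperplane while having
many points next to it only with probability $n^{O(1)}/|R|$. Each term then
accounts for only $n^{O(1)}$ points on average.

\subsection{Random Projections Are Smooth}

\begin{lemma}\label{lem:one}
  There is an integer $\rho\ge10$ such that, with $p=\rho/(\rho-1)$, every
  $f\colon\Lambda\to\R_{\ge0}$ satisfies
  \[
    \sum_{a_1+\dots+a_\rho=b_1+\dots+b_\rho}\ \prod_{i=1}^\rho f(a_i)f(b_i)
    \ \le\ \|f\|_p^{2\rho}=\Big(\sum_af(a)^p\Big)^{2\rho-2}.
  \]
\end{lemma}
\begin{proof}
  By scaling, assume that $f$ is a probability distribution whose largest
  value is $1-\beta$. The left side $L$ is the probability that two
  independent sums of $\rho$ samples agree.

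  \emph{Case 1: $\beta\le1/(32\rho)$.} If exactly one of the $2\rho$ samples
  differs from the most likely letter, the sums differ. Hence
  $L\le(1-\beta)^{2\rho}+2\rho^2\beta^2$. The right side is at least
  \[
    \big((1-\beta)^p+(\beta/2)^p\big)^{2\rho-2}
    \ge(1-\beta)^{2\rho}+(2\rho-2)(1-\beta)^{2\rho-p}(\beta/2)^p
    \ge(1-\beta)^{2\rho}+\rho\beta^p/8 .
  \]
  This suffices, because
  $16\rho\beta^{2-p}\le\frac12(32\rho)^{1/(\rho-1)}\le1$ for every
  $\rho\ge10$.

  \emph{Case 2: $\beta>1/(32\rho)$.} The two most likely letters $a\ne b$
  satisfy $f(a)f(b)\ge\beta/6$, and
  \[
    \Big|\sum_{z}f(z)e(z\alpha)\Big|^2
    \le1-4f(a)f(b)\sin^2\big(\pi(a-b)\alpha\big).
  \]
  Integrating the $\rho$th power over $\alpha\in[0,1]$ gives
  $L\le\Phi(\rho\beta)$, where
  $\Phi(y)=\int_0^1\exp(-\frac23y\sin^2\pi\alpha)\,d\alpha$. The function
  $\Phi$ decreases strictly from $1$ to $0$. Let $\mathcal H(f)$ be the
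  entropy of $f$ in nats. Jensen's inequality gives
  $\sum_af(a)^p\ge\exp(-(p-1)\mathcal H(f))$, so the right side of the lemma
  is at least $\exp(-2\mathcal H(f))\ge1/9$.

  Choose $\beta_0>0$, independently of $\rho$, such that $\beta\le\beta_0$
  implies $\exp(-2\mathcal H(f))\ge\Phi(1/32)$. This settles
  $\beta\le\beta_0$. Then choose $\rho\ge10$ with $\Phi(\rho\beta_0)\le1/9$,
  which settles $\beta>\beta_0$.
\end{proof}

Fix these $\rho$ and $p$, and put $g=(2\rho)!$ and $C_0=\exp(9g/2)$. All
four are absolute constants. Given $M$, call $\theta$ \emph{major} if
$\|g\theta\|\le n/M$ and \emph{minor} otherwise. The major
$\theta\in[-\frac12,\frac12]$ have measure at most $2n/M$.

\begin{lemma}\label{lem:tensor}
  Let $u$ be uniform in $[M]^n$, let $\theta$ be minor, and let
  $f\colon\Lambda^n\to\mathbb C$. Then
  \[
    \E\Big|\sum_xf(x)e(\theta\,u\cdot x)\Big|^{2\rho}\le C_0\|f\|_p^{2\rho}.
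  \]
\end{lemma}
\begin{proof}
  Put $\gamma=1+9g/(2n)$. We prove the bound with constant $\gamma^j$ for
  functions on $\Lambda^j$ by induction on $j$. This suffices, as
  $\gamma^n\le C_0$.

  For $j=1$, expand the power. A term with $z=\sum a_i-\sum b_i$ carries the
  factor $\E e(z\theta u)$. By Lemma~\ref{lem:one}, the terms with $z=0$
  contribute at most $\|f\|_p^{2\rho}$. If $0<|z|\le2\rho$, then $z$ divides
  $g$, so $\|z\theta\|\ge\|g\theta\|/g$. By~\eqref{eq:geo}, the factor then
  has modulus at most $g/(2n)$. H\"older's inequality gives
  $\|f\|_1^{2\rho}\le9\|f\|_p^{2\rho}$, which completes the base case.

  For the inductive step, write the sum as $\sum_ae(\theta u_ja)F_a$, where
  $F_a$ is the corresponding sum for $f_a=f(\cdot,a)$ on the first $j-1$
  coordinates. Apply the base case to $u_j$, then the triangle inequality in
  $L^{2\rho/p}$, and then the induction hypothesis. The moment is at most
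  \[
    \gamma\,\E\Big(\sum_a|F_a|^p\Big)^{2\rho/p}
    \le\gamma\Big(\sum_a\big(\E|F_a|^{2\rho}\big)^{p/(2\rho)}\Big)^{2\rho/p}
    \le\gamma^j\Big(\sum_a\|f_a\|_p^p\Big)^{2\rho/p}.\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:smooth}
  Let $\emptyset\ne R\subseteq\Lambda^n$ and $\beta,\eta>0$. For $x\in R$
  let $K_x$ be a kernel with $|\hat K_x(\theta)|\le\beta$ for all $\theta$
  and $|\hat K_x(\theta)|\le\alpha_x$ for major $\theta$. For $u$ uniform in
  $[M]^n$,
  \[
    \Pr\Big[\sum_{x\in R}K_x(u\cdot x)>
      \frac{2n}M\sum_{x\in R}\alpha_x+\eta\beta|R|\Big]
    \le\frac{C_0}{\eta^{2\rho}|R|^2}.
  \]
\end{lemma}
\begin{proof}
  The sum equals $\int_{-1/2}^{1/2}F(\theta)\,d\theta$ with
  $F(\theta)=\sum_{x\in R}\hat K_x(\theta)e(\theta\,u\cdot x)$. The major
  $\theta$ contribute at most $\frac{2n}M\sum_x\alpha_x$ in modulus. Let $I$
  be the integral of $|F|$ over the minor $\theta$. Jensen's inequality and
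  Lemma~\ref{lem:tensor} give
  $\E I^{2\rho}\le C_0\beta^{2\rho}|R|^{2\rho-2}$. Now apply Markov's
  inequality.
\end{proof}

\subsection{Large Sets Rarely Have Holes}

For the rest of the section let
\[
  m=n^8,\qquad M=n^{35},\qquad V=5nM,\qquad\kappa=1/(2V^3).
\]
Draw $w=u+gv$ with independent uniform $u\in[M]^n$ and $v\in[m]^n$. We say
that $R$ has a \emph{hole} at $(w,\tau)$ if no $x\in R$ satisfies
$w\cdot x=\tau$, while more than $\kappa|R|$ elements satisfy
$w\cdot x=\tau+g$.

Smoothness alone does not exclude a hole, since the histogram of $w\cdot x$
could look like a parabola touching zero. But a nonzero parabola cannot
touch zero twice. We create a second zero by resampling $v$.

\begin{lemma}\label{lem:hole}
  There are constants $c_1,n_0$ such that for $n\ge n_0$, every nonempty
  $R\subseteq\Lambda^n$, and every $\tau\in\Z$,
  \[
    \Pr_w[R\text{ has a hole at }(w,\tau)]\le n^{c_1}/|R|.
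  \]
\end{lemma}
\begin{proof}
  Let $v'$ be an independent copy of $v$, and put $w'=u+gv'$. Let
  $\mathcal E$ be the event that $R$ has holes at both $(w,\tau)$ and
  $(w',\tau)$. Given $u$, the vectors $w$ and $w'$ are independent and
  identically distributed. Thus $\Pr[\mathcal E]$ is at least the square of
  the probability in the lemma, and it suffices to show
  $\Pr[\mathcal E]\le n^{O(1)}/|R|^2$.

  Put $\ell_x=(v-v')\cdot x$, so that $|\ell_x|\le nm$. Call $x$ \emph{near}
  if $|\ell_x|\le1$ and \emph{far} otherwise.

  \emph{Few points are near.} Fix $v'$ and apply Lemma~\ref{lem:smooth} to
  $v$, with $m$ in place of $M$. Let $K_x$ be the indicator function of
  $v'\cdot x+\{-1,0,1\}$, and take $\alpha_x=\beta=3$ and $\eta=n/m$. Except
  with probability $n^{O(1)}/|R|^2$, at most $9n|R|/m$ points of $R$ are
  near. Fix $v,v'$ with this property. From now on only $u$ is random.

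  \emph{Interpolating between the holes.} Let $h_x=(w\cdot x-\tau)/g$. Then
  $w'\cdot x-\tau=g(h_x-\ell_x)$. On $\mathcal E$ we therefore have
  $h_x\notin\{0,\ell_x\}$ for all $x\in R$, and $h_x=1$ for more than
  $\kappa|R|$ of them.

  For far $x$, let $J_x$ be the kernel of Lemma~\ref{lem:kernel} with
  $(z_0,z_1,z_2,z_3)=(1,-1,0,\ell_x)$ and $Z=2nm$. It satisfies
  $J_x(-1)=(\ell_x-1)/(\ell_x+1)>0$. For near $x$, let
  $J_x=\delta_1-2\delta_0+\delta_{-1}$, so that
  $|\hat J_x(\theta)|=4\sin^2\pi\theta\le40\|\theta\|^2$. Extend $J_x$ by
  zero to nonintegers. In both cases $J_x(1)=1$, and $J_x\ge0$ outside
  $\{0,\ell_x\}$. Hence
  \begin{equation}\label{eq:holes}
    \mathcal E\quad\text{implies}\quad\sum_{x\in R}J_x(h_x)>\kappa|R|.
  \end{equation}

  \emph{Applying smoothness.} The kernel
  $K_x(y)=J_x\big((y+g\,v\cdot x-\tau)/g\big)$ does not depend on $u$. It
  satisfies $K_x(u\cdot x)=J_x(h_x)$ and
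  $|\hat K_x(\theta)|=|\hat J_x(g\theta)|$. So Lemma~\ref{lem:smooth} applies
  with $\beta=16n^2m^2$, with $\alpha_x=336n^6m^3/M^3$ for far $x$, and with
  $\alpha_x=40n^2/M^2$ for near $x$. For large $n$,
  \[
    \frac{2n}M\sum_{x\in R}\alpha_x
    \le\Big(\frac{672n^7m^3}{M^4}+\frac{720n^4}{mM^3}\Big)|R|
    =\frac{1392}{n^4M^3}|R|
    \le\frac{|R|}{500n^3M^3}=\frac\kappa2|R|.
  \]
  Take $\eta=\kappa/(2\beta)=n^{-O(1)}$. Then Lemma~\ref{lem:smooth}
  and~\eqref{eq:holes} bound the probability of $\mathcal E$ by
  $n^{O(1)}/|R|^2$.
\end{proof}

\subsection{From Holes to Factorizations}

\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
  If $X$ is nonempty, then $r\ge1$. By enlarging $c'$ we may therefore
  assume that $n\ge n_0$ and $gm\le M$. Then $|w\cdot x|\le2nM$ for all
  sampled $w$ and all $x\in\Lambda^n$. Call $\tau$ \emph{relevant} if
  $|\tau+g|\le2nM$. There are at most $V$ relevant integers, and each
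  satisfies $(w\cdot x-\tau)^2\le V^2$.

  Discard terms with $a_j\equiv0$ and rescale so that $\max_xa_j(x)=1$. Then
  $b_j(w,\tau)\le V^2$ for sampled $w$ and relevant $\tau$. For
  $\sigma\in[0,1)$ put $R_{j,\sigma}=\{x\in X\mid a_j(x)>\sigma\}$, so that
  $a_j$ is the integral over $\sigma$ of the indicator function of
  $R_{j,\sigma}$. Let $I_{j,\sigma}(w)$ indicate that $R_{j,\sigma}$ has a
  hole at $(w,\tau)$ for some relevant $\tau$. Lemma~\ref{lem:hole} gives
  \begin{equation}\label{eq:rare}
    |R_{j,\sigma}|\cdot\E_wI_{j,\sigma}(w)\le Vn^{c_1}.
  \end{equation}

  For each $w$, choose a relevant $\tau$ for which
  $L=\{x\in X\mid w\cdot x=\tau+g\}$ has at least $|X|/V$ elements. Write
  $b_j=b_j(w,\tau)$. If $b_j>0$, then $R_{j,\sigma}$ avoids the hyperplane
  $w\cdot x=\tau$. In that case either $I_{j,\sigma}(w)=1$ or
  $|R_{j,\sigma}\cap L|\le\kappa|R_{j,\sigma}|$. Summing the factorization
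  over $L$ yields
  \[
    \frac{|X|}V\le g^2|L|
    =\sum_jb_j\int_0^1|R_{j,\sigma}\cap L|\,d\sigma
    \le\kappa\sum_{x\in X}(w\cdot x-\tau)^2
      +V^2\sum_j\int_0^1|R_{j,\sigma}|\,I_{j,\sigma}(w)\,d\sigma .
  \]
  The first term on the right is at most $\kappa V^2|X|=|X|/(2V)$. Taking
  expectations and using~\eqref{eq:rare}, we get $|X|\le2V^4n^{c_1}r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 1]
  On $\{0,1\}^n$, each $(w\cdot x-\tau)^2$ is a nonnegative affine function
  of the coordinates of $P(X)$. Fact~\ref{fact:factor} and
  Theorem~\ref{thm:nonneg} give
  $2\xc(P(X))\ge\xc(P(X))+1\ge|X|/n^{c'}$. Conversely, $P(X)$ is an affine
  image of the simplex of probability distributions on $X$, which is given
  by $|X|$ inequalities.
\end{proof}

\section{From Semidefinite Programs to Model Counts}\label{sec:sdp}

Squares are easy for semidefinite programs. We use instead the quadratic
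$(w\cdot x-\tau)(w\cdot x-\tau-1)$, which is nonnegative because $w\cdot x$
is an integer. It vanishes on two adjacent hyperplanes. The cross term of
two nearby quadratics of this kind thus has at least three zeros, which is
too many for a smooth function of quadratic growth unless it is locally
small. This forces the factors of nearby objectives to be almost orthogonal,
and that requires a large dimension.

\begin{theorem}\label{thm:psd}
  Let $X\subseteq\{0,1\}^n$ and suppose that
  \[
    (w\cdot x-\tau)(w\cdot x-\tau-1)=\tr(A_xB_{w,\tau})
    \qquad\text{for all }x\in X,\ w\in\Z^n,\ \tau\in\Z,
  \]
  with positive semidefinite matrices of order $r$. Then
  $|X|=O(n^{54}r^9)$.
\end{theorem}
\begin{proof}
  Restrict all matrices to the range of $\sum_xA_x$, which can only decrease
  $r$. After a congruence of the $A_x$ and the inverse congruence of the
  $B_{w,\tau}$, we may assume $\sum_{x\in X}A_x=I$. Put
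  \[
    N=|X|,\qquad m=\lceil24\sqrt r\rceil,\qquad Y=nm,\qquad
    M=\lceil10^5n^8m\sqrt r\rceil,\qquad Q=12n^2M^2.
  \]
  Thus $M=O(n^8r)$. We may assume $N\ge4nMm$, as otherwise we are done.

  Let $X'=\{x\in X\setminus\{0\}\mid\tr A_x\le4r/N\}$. The traces sum to
  $r$, so $|X'|\ge3N/4-1\ge N/2$ and
  \begin{equation}\label{eq:light}
    \sum_{x\in X'}\|A_x\|_F^2\le\sum_{x\in X'}(\tr A_x)^2\le4r^2/N.
  \end{equation}

  \paragraph*{Nearby Objectives:} Draw $u\in[M]^n$ and $v,v'\in[m]^n$
  independently and uniformly. Let $s=s(u)\in[nM]$ be a most frequent value
  of $u\cdot x$ on $X'$. Put $h_x=u\cdot x-s$ and
  $L=\{x\in X'\mid h_x=0\}$. Then $|L|\ge N/(2nM)\ge m$. Write
  \[
    B_v=B_{u+v,\,s-Y}
    \qquad\text{and}\qquad
    q_v(x)=\tr(A_xB_v)=(h_x+v\cdot x+Y)(h_x+v\cdot x+Y-1).
  \]
  For $x\in X'$ we have $1\le v\cdot x\le Y$. Therefore
  $Y^2\le q_v(x)\le4Y^2$ on $L$. On all of $X$ we have
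  $|h_x+v\cdot x+Y|\le3nM$, and so $q_v(x)\le Q$. The operator norm of $B_v$
  is thus at most $\tr B_v=\sum_{x\in X}q_v(x)\le NQ$.

  Define the cross terms $W_x=B_v^{1/2}A_xB_{v'}^{1/2}$ and their sum
  $G=\sum_{x\in L}W_x$. They satisfy
  \begin{equation}\label{eq:cs}
    \|W_x\|_F\le\|B_v^{1/2}A_x^{1/2}\|_F\,\|A_x^{1/2}B_{v'}^{1/2}\|_F
    =\sqrt{q_v(x)\,q_{v'}(x)}.
  \end{equation}
  We measure random matrices $Z$ in the norm
  \[
    \nu(Z)=\bigg(\E_{u,v,v'}\Big(\frac{\|Z\|_F}{Y^2|L|}\Big)^2\bigg)^{1/2}.
  \]

  \paragraph*{The Dimension Bound:} Fix $u$, let $A=\sum_{x\in L}A_x$, and
  put $C=\E_vA^{1/2}B_vA^{1/2}$. Then $\tr C\ge Y^2|L|$ and
  $\tr C^2=\E_{v,v'}\|G\|_F^2$. Since $(\tr C)^2\le r\tr C^2$, we obtain
  \begin{equation}\label{eq:lower}
    \nu(G)\ge1/\sqrt r.
  \end{equation}
  To bound $\nu(G)$ from above, call $x\in X'$ \emph{near} if
  $v\cdot x=v'\cdot x$ and \emph{far} otherwise. Split
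  $G=G_{\rm near}+G_{\rm far}$ accordingly.

  \paragraph*{Near Points:} A nonzero $x$ is near with probability at most
  $1/m$. Two distinct nonzero $0/1$-vectors are linearly independent, hence
  already so on some pair of coordinates. Exposing these two coordinates of
  $v$ last shows that both are near with probability at most $1/m^2$. The
  set $L$ depends only on $u$. So the fraction of near points in $L$ has
  second moment at most $1/m^2+1/(m|L|)\le2/m^2$. By~\eqref{eq:cs},
  \[
    \nu(G_{\rm near})\le4\sqrt2/m\le1/(4\sqrt r).
  \]

  \paragraph*{Far Points:} By~\eqref{eq:cs}, we have $W_x=0$ whenever $h_x$
  lies in
  \[
    \{-Y-v\cdot x,\ \ 1-Y-v\cdot x,\ \ -Y-v'\cdot x,\ \ 1-Y-v'\cdot x\}.
  \]
  For far $x$, this set contains at least three distinct integers, all in
  $[-2Y,-Y]$. Let $z_1,z_2,z_3$ be the three smallest, let $z_0=0$, and let
  $K_x$ be the kernel of Lemma~\ref{lem:kernel}. It depends on $x,v,v'$ but
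  not on $u$, and
  \[
    |\hat K_x(\theta)|\le\min\{16Y^2,\ 336Y^3\|\theta\|^3\}.
  \]
  The matrix $K_x(h_x)W_x$ equals $W_x$ if $h_x=0$ and vanishes otherwise.
  Hence
  \[
    G_{\rm far}=\sum_{x\in X'\text{ far}}K_x(h_x)W_x
    =\int_{-1/2}^{1/2}e(-\theta s)\,B_v^{1/2}F(\theta)B_{v'}^{1/2}\,d\theta,
  \]
  where
  $F(\theta)=\sum_{x\in X'\text{ far}}\hat K_x(\theta)e(\theta\,u\cdot x)A_x$.
  Let $G_1$ be the part of the integral with $|\theta|\le n/M$, and let
  $G_2$ be the rest.

  For $G_1$, bound each of the at most $N$ summands using $\|W_x\|_F\le Q$.
  Together with $|L|\ge N/(2nM)$, this gives
  \[
    \nu(G_1)\le\frac{2nM}{Y^2N}\cdot\frac{2n}M\cdot
      336Y^3\Big(\frac nM\Big)^3\cdot NQ
    =\frac{16128\,n^8m}M\le\frac1{4\sqrt r}.
  \]

  For $G_2$, fix $v,v'$ and $\theta$ with $n/M<|\theta|\le1/2$. Consider the
  Gram matrix of the functions $u\mapsto e(\theta\,u\cdot x)$ for
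  $x\in\{0,1\}^n$. It is the $n$th tensor power of a $2\times2$ matrix with
  unit diagonal whose off-diagonal entries have modulus at most $1/(2n)$,
  by~\eqref{eq:geo}. Its operator norm is thus at most $(1+\frac1{2n})^n<2$.
  Applying this to each entry of $F(\theta)$ and using~\eqref{eq:light}, we
  get
  \[
    \E_u\|F(\theta)\|_F^2\le2\,(16Y^2)^2\cdot4r^2/N .
  \]
  Although $B_v$ and $B_{v'}$ depend on $u$, we always have
  $\|B_v^{1/2}F(\theta)B_{v'}^{1/2}\|_F\le NQ\,\|F(\theta)\|_F$. Minkowski's
  integral inequality now gives
  \[
    \nu(G_2)\le\frac{2nM}{Y^2N}\cdot NQ\cdot\frac{32\sqrt2\,Y^2r}{\sqrt N}
    \le\frac{1100\,n^3M^3r}{\sqrt N}.
  \]

  Finally, $G=G_{\rm near}+G_1+G_2$, so~\eqref{eq:lower} forces
  $\nu(G_2)\ge1/(2\sqrt r)$. It follows that
  $\sqrt N\le2200\,n^3M^3r^{3/2}=O(n^{27}r^{9/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
  The quadratics in Theorem~\ref{thm:psd} define nonnegative affine
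  functions on $P(X)$. The lower bound follows with Fact~\ref{fact:factor}.
  For the upper bound, view the simplex of distributions on $X$ as the set
  of diagonal positive semidefinite matrices of trace one.
\end{proof}

\section{Intermezzo: Optimality of Dynamic Programming}\label{sec:dp}

The upper bound in Theorem~\ref{thm:dp} is the standard junction-tree
formulation~\cite{BM,KK}. We recall it because the next section uses it as
well.

\begin{lemma}\label{lem:junction}
  For a satisfiable \Lang{cnf} with $n\ge1$ variables and model set $X$, and
  a tree decomposition $(T,\chi)$ of its primal graph,
  $\xc(P(X,T))\le n\max_t|X_t|$.
\end{lemma}
\begin{proof}
  After contracting tree edges whose bags are nested, $T$ has at most $n$
  nodes. For each node $t$, introduce a probability distribution $\lambda_t$
  on $X_t$, which takes $|X_t|$ inequalities. Add equations stating that
  adjacent distributions have the same marginal on the intersection of their
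  bags.

  Every distribution on $X$ yields such a family. Conversely, given the
  family, sample the bags from the root downwards, conditioning each on its
  intersection with its parent. The resulting assignment has marginals
  $\lambda_t$. It is a model, because the variables of every clause lie in a
  common bag. The expectations of all $x_i$, and of all $x_ix_j$ within a
  bag, are linear in the $\lambda_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
  The upper bound is Lemma~\ref{lem:junction}. For the lower bounds, choose
  $t$ with $|X_t|=D$ and pad the elements of $X_t$ with zeros to length $n$.
  Then $P(X_t)$ is a linear image of $P(X,T)$, and Theorem~\ref{thm:main}
  applies.
\end{proof}

\section{From MaxSAT to QUBO}\label{sec:red}

\subsection{Lower Bounds for Weight-Linear Reductions}

Let $\phi$ have $s$ soft clauses. For a model $\beta$, let
$f(\beta)\in\{0,1\}^s$ indicate the falsified ones. Call a real function on
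the models \emph{expressible} if it equals $\omega\cdot f(\beta)-\gamma$ for
some $\omega\in\R_{\ge0}^s$ and $\gamma\in\R$. Sums of expressible functions
are expressible. If all four clauses on two variables are soft, then exactly
one of them is always falsified. In that case every function of these two
variables is expressible.

\begin{lemma}\label{lem:linear}
  Suppose $\phi$ has a weight-linear reduction with $S\ge1$ spins and
  treewidth $k'$. Then there are nonnegative vectors $a_\beta,b_q$ of length
  $S\,2^{k'+1}+s+1$ such that $q(\beta)=a_\beta\cdot b_q$ for all models
  $\beta$ and all nonnegative expressible functions $q$.
\end{lemma}
\begin{proof}
  Write $H_\omega(y)=h_0(y)+\omega\cdot h(y)$. In the identity
  $\min H_\omega=\cost(\phi,\omega)$, replace $\omega$ by $j\omega$, divide
  by $j$, and let $j\to\infty$. This gives
  \[
    \min_y\omega\cdot h(y)=\min_\beta\omega\cdot f(\beta)
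  \]
  for all positive integer $\omega$. By homogeneity and continuity, it holds
  for all $\omega\in\R_{\ge0}^s$. Hence
  \[
    P=\conv\{f(\beta)\mid\beta\text{ a model}\}+\R_{\ge0}^s
     =\conv\{h(y)\mid y\in\{0,1\}^S\}+\R_{\ge0}^s .
  \]
  Every coordinate of $h$ is a quadratic that respects a width-$k'$
  decomposition of the graph of the reduction. Lemma~\ref{lem:junction},
  applied to the empty formula on the spins, gives
  $\xc(P)\le S\,2^{k'+1}+s$. A nonnegative expressible function extends to
  an affine function that is nonnegative on $P$. Now apply
  Fact~\ref{fact:factor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}, Item 1]
  Every $(w\cdot x-\tau)^2$ is expressible, and $s=O(n^2)$ when the soft
  clauses are exactly the binary ones. Any further soft clauses can be
  removed first: in the proof of Lemma~\ref{lem:linear}, project $P$ onto
  the coordinates of the binary clauses. Theorem~\ref{thm:nonneg} then gives
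  $S\,2^{k'+1}+O(n^2)\ge N/n^{c'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}, Item 2]
  Take variables $a_i,b_i,c_i$ and hard clauses $d_i=(a_i\vee b_i\vee c_i)$
  for $i\in[k]$. For all $i<j$, add the four clauses on $a_i,a_j$ as soft
  clauses, and do the same for $b_i,b_j$ and for $c_i,c_j$.

  To decompose the incidence graph, start with the bag $\{d_1,\dots,d_k\}$.
  Attach the path of bags $\{a_1,\dots,a_i,d_i,\dots,d_k\}$ for
  $i=1,\dots,k$. To its last bag attach, for each soft clause on $a_i,a_j$,
  a bag with that clause and its two variables. Repeat this for $b$ and $c$.
  The width is $k$.

  Call a model \emph{exact} if $a_i+b_i+c_i=1$ for all $i$. The map
  $(a,b,c)\mapsto a-b$ is a bijection from the exact models to
  $\{-1,0,1\}^k$. For $w\in\Z^k$ and $\tau\in\Z$, consider
  \[
    q=2(w\cdot a)^2+2(w\cdot b)^2-\big(w\cdot(\mathbf 1-c)\big)^2
      -2\tau\,w\cdot(a-b)+\tau^2+\Gamma\sum_{i=1}^k(a_i+b_i+c_i-1).
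  \]
  No monomial mixes different letters, so $q$ is expressible. On exact
  models we have $\mathbf 1-c=a+b$, and therefore
  $q=(w\cdot(a-b)-\tau)^2$. On every other model the last sum is at least
  one, so $q\ge0$ for large enough $\Gamma=\Gamma(w,\tau)$.
  Lemma~\ref{lem:linear} and Theorem~\ref{thm:nonneg} give
  $S\,2^{k'+1}+O(k^2)\ge3^k/k^{c'}$.
\end{proof}

\subsection{A Matching Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:red}, Item 3]
  As in~\cite{LMM,BGH}, we simulate dynamic programming by local
  constraints. The saving comes from storing the choices at a join in
  compressed form. First make the decomposition nice, with introduce-edge
  nodes and empty leaf and root bags~\cite[Section~7.3.2]{PA}. This takes
  polynomial time and preserves the width. We ignore tautological clauses.

  \paragraph*{Local Constraints:} For every node $t$ and every
  $z\in\chi(t)$, introduce a bit $z_t$. Impose the following constraints.
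  \begin{itemize}
  \item If $t$ has one child $t'$, require $z_t=z_{t'}$ for all $z$ in both
    bags, with one exception. If $t$ introduces the edge between a clause $d$
    and the variable of its literal $\ell$, require
    $d_t\le d_{t'}+\ell_t$ instead of $d_t=d_{t'}$.
  \item If $t$ introduces a clause $d$, require $d_t=0$.
  \item If $t$ has children $t_1,t_2$, require $x_t=x_{t_1}=x_{t_2}$ for
    variables $x$ and $d_t=d_{t_1}+d_{t_2}$ for clauses $d$.
  \end{itemize}
  Let $d^*$ be the copy of the clause $d$ closest to the root. Require
  $d^*=1$ if $d$ is hard. If $d$ is soft, add $\omega(d)(1-d^*)$ to the
  objective.

  All copies of a variable agree. If $d^*=1$, following copies of value one
  downwards leads to a true literal of $d$. Conversely, if $d$ has a true
  literal, we may set its copies to one exactly on the path from the
  corresponding introduce-edge node up to $d^*$. The constrained minimum is
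  therefore $\cost(\phi,\omega)$.

  \paragraph*{Compressed Joins:} Let $b=\lceil\log_2(k+2)\rceil$ and
  $b'=\lceil b\log_23\rceil$. Split the bag of each join node $t$ into at
  most $\lceil(k+1)/b\rceil$ blocks of at most $b$ elements. Each element
  allows at most three triples $(z_t,z_{t_1},z_{t_2})$, so each block allows
  at most $3^b$ combinations. Give the block $b'$ \emph{code bits} and fix a
  surjection from codes to these combinations. Replace the join constraints
  of the block by three constraints, one for each of $t,t_1,t_2$. Each says
  that the bits of the block at that node are those named by the code.

  To decompose the resulting system, use a bag $\{z_t\mid z\in\chi(t)\}$ for
  each node $t$. Pass from an only child to its parent by exchanging one bit
  at a time, variables first. This needs bags of size at most $k+2$. For a
  join, create a central bag with all its code bits and connect it by three
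  paths to the bags of $t,t_1,t_2$. Along each path, repeatedly add the bits
  of one block and then drop its code. Every constraint lies in a bag. Since
  $b\le b'$, all bags have size at most
  \[
    \lceil(k+1)/b\rceil\,b'+b=k\log_23+O(k/\log k).
  \]

  \paragraph*{Quadratic Penalties:} Consider a constraint on bits $y$ whose
  allowed assignments form the set $\mathcal A$. Following~\cite{FD}, take a
  fresh spin $\sigma_\alpha$ for each $\alpha\in\mathcal A$ and the quadratic
  \[
    1+\sum_{\alpha\in\mathcal A}\sigma_\alpha\big(\mathrm{dist}(y,\alpha)-1\big),
  \]
  where the Hamming distance $\mathrm{dist}(y,\alpha)$ is affine in $y$. Its
  minimum over the fresh spins is $0$ if $y\in\mathcal A$ and $1$ otherwise.
  Multiply each such penalty by $1+\sum_d\omega(d)$ and add it to the
  objective. Each fresh spin needs one new leaf bag, so the width grows by at
  most one. Every constraint has $O(\log k)$ bits, so the size is polynomial.
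  All coefficients are affine in $\omega$.
\end{proof}

\section{Conclusion and Future Research}

Once a formulation has to be exact for all quadratic objectives, the number
of models determines its size: up to a polynomial factor for linear programs,
and up to a polynomial for semidefinite ones. If the objectives are confined
to the bags of a primal tree decomposition, the largest table takes the role
of the model count. Table~\ref{tab:results} summarizes the bounds.

\begin{table}[htbp]
  \centering
  \caption{The bounds proved in this article. The first four rows hold for
    every instance with at least one model. The last row is a worst-case
    bound for weight-linear reductions of polynomial size.}
  \label{tab:results}
  \begin{tabular}{llll}
    \toprule
    Input & Measure & Lower Bound & Upper Bound\\
    \midrule
    solution set $X$ & LP size & $|X|/n^{O(1)}$ & $|X|$\\
     & SDP size & $\Omega(|X|^{1/9}/n^6)$ & $|X|$\\
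    \midrule
    largest table $D$ & LP size & $D/n^{O(1)}$ & $nD$\\
     & SDP size & $\Omega(D^{1/9}/n^6)$ & $nD$\\
    \midrule
    incidence treewidth $k$ & \Lang{qubo} treewidth
     & $k\log_23-O(\log k)$ & $k\log_23+O(k/\log k)$\\
    \bottomrule
  \end{tabular}
\end{table}

The exponent $1/9$ comes from the error terms in Section~\ref{sec:sdp}, and
we have no reason to think it is tight.

\begin{openproblem}
  Is $\sxc(P(X))\ge|X|/n^{O(1)}$ for every $X\subseteq\{0,1\}^n$?
\end{openproblem}

Our bounds do not apply to algorithms or reductions that compute freely with
the weights. In particular, the algorithmic question behind~\cite{BGH}
remains open.

\begin{openproblem}
  Can \Lang{maxsat} with weights given in binary be solved in time
  $2^{k}|\phi|^{O(1)}$, given a tree decomposition of the incidence graph of
  width $k$?
\end{openproblem}

\end{document}
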